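\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algorithmic}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Refine}{Refine}
\DeclareMathOperator{\Solve}{Solve}

\title{A Newton-Type Method that Finds the Nearest Doubly Stochastic Matrix Exactly in Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

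\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The optimality conditions of the nearest doubly stochastic matrix problem form a piecewise affine equation whose generalized Jacobians can be singular. Hu, Im, Li and Wolkowicz gave a two-step semismooth Newton method for this equation that converges Q-quadratically from points sufficiently close to the solution set. We remove the assumption on the starting point and replace convergence by exact termination, with bounds that depend only on the order $n$ of the matrix. For every real input, our randomized Newton-type method stops at an exact solution after $O(n^{4/5}\log^{11}n)$ iterations and $O(n^{2.8+\epsilon})$ arithmetic operations in expectation. No nondegeneracy is assumed. We know of no earlier subcubic bound for exact projection onto the Birkhoff polytope.
\end{abstract}

\section{Introduction}

Most convergence theorems for Newton's method describe its behaviour in a neighbourhood of a solution. For a piecewise affine equation, the real difficulty is to reach that neighbourhood, which can be arbitrarily small when the data are nearly degenerate. The nearest doubly stochastic matrix problem leads to such an equation. Hu, Im, Li and Wolkowicz \cite{HILW} showed how to avoid its singular Jacobians and proved local Q-quadratic convergence. Ding, Feng and Li \cite{DFL} extended this approach to general polyhedra and made it globally convergent.

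In this paper we bound the entire run of a Newton-type method, from an arbitrary starting point to an exact solution. The expected number of iterations is sublinear in $n$, and an average iteration costs little more than reading the matrix. The total is therefore asymptotically less than the cost of solving one dense Newton system by Gaussian elimination.

The idea is as follows. Among the entries whose optimal signs are still unknown, we impose a random forest of linear equations, which we call ties. On the resulting affine subspace all generalized Jacobians agree and are nonsingular, so a Newton step is well defined. A sparse model of the equation then locates about $n^{1/5}$ ties that the solution violates most, and we release them. A potential function shows that only $O(n\log n)$ such corrections are needed in total.

\subsection{Preliminaries}

Given $\hat X\in\R^{n\times n}$, we seek
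\[
X^*=\operatorname{argmin}\{\|X-\hat X\|_F^2 : X\one=\one,\ X^T\one=\one,\ X\ge0\}.
\]

\subsubsection{A Graph Formulation and Optimality Conditions}

Let $V$ be the set of rows and columns, and put $N=|V|=2n$. For an ordered pair $e=(u,v)$ of nodes with an \emph{offset} $c_e\in\R$, we write
\[
a_e=\one_u-\one_v,\qquad t_e(y)=c_e+y_u-y_v .
\]
Let $E$ be the set of all pairs $(i,j)$ with $i$ a row and $j$ a column, with offsets $\hat X_{ij}$. Let $b_0$ equal $1$ on the rows and $-1$ on the columns. Define
\begin{equation}\label{eq:F0}
X(y)=\big(t_{ij}(y)_+\big)_{ij},\qquad F_0(y)=\sum_{e\in E}t_e(y)_+a_e-b_0 .
\end{equation}
By the KKT conditions, $F_0$ has a zero, and $X(y)=X^*$ at every zero \cite[Theorem 1.1]{HILW}. Compared with \cite{HILW}, we have changed the sign of the column multipliers and kept the redundant constraint. We therefore identify vectors $y$ that differ by a constant, and use the norm
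\[
\|y\|=\max_v y_v-\min_v y_v .
\]
For a vector $q$ and a set $S$ we write $q(S)=\sum_{v\in S}q_v$.

\begin{remark}
Earlier work gives three kinds of guarantee for this problem.
\begin{enumerate}
\item \emph{Asymptotic convergence.} Semismooth Newton methods with a line search converge globally \cite{LST,DFL}. The method of \cite{DFL}, which is the closest successor of \cite{HILW}, is also locally superlinear without any regularity assumption.
\item \emph{Exact solution.} V\'egh's algorithm \cite{Vegh} solves convex quadratic flow problems with $m$ arcs in $O(m^4\log m)$ operations, which here is $O(n^8\log n)$. See \cite{CLM} for more general constraint matrices.
\item \emph{High accuracy.} Convex flow algorithms \cite{CKLPPS,BCK,JLSZ} reach inverse polynomial accuracy in $n^{2+o(1)}$ operations. The accuracy needed to recover the exact optimum depends on the data. Even for small integer data, the usual determinant bound asks for order $n\log n$ digits.
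\end{enumerate}
\end{remark}

\subsubsection{Semismooth Newton Methods}

An iteration of \cite[Algorithm 3.1]{HILW} first moves from $y$ to a point $\tilde y$ with $X(\tilde y)=X(y)$ for which $M=\{e\in E:t_e(\tilde y)\ge0\}$ is a connected graph on $V$. It then sets
\begin{equation}\label{eq:step}
y^+=\tilde y-J_M^{\dagger}F_0(\tilde y),\qquad J_M=\sum_{e\in M}a_ea_e^T .
\end{equation}
The theorem that we improve is the following.

\begin{theorem}[{\cite[Theorem 3.17]{HILW}}]\label{thm:old}
If the starting point is sufficiently close to the zero set of $F_0$, then the iteration \eqref{eq:step} converges Q-quadratically to that set.
\end{theorem}

Since $F_0$ is piecewise affine, it does satisfy a local error bound; see \cite{Robinson} and \cite[Lemma 3]{DFL}. We do not use the contrary assertion in \cite[Theorem 4.3]{HILW}.

\subsubsection{The Cost Model and Cited Tools}

We count additions, subtractions, multiplications, divisions and comparisons of real numbers, together with random bits. There is no floor operation. The notation $\tO$ hides powers of $\log N$, and $\epsilon>0$ is an arbitrary constant. We assume that $N$ exceeds an absolute constant, since for bounded $N$ one can try every connected $M$. We use four known results.

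\begin{enumerate}
\item[(T1)] A minimum cost flow problem with $m$ arcs and integer data bounded by $N^{O(1)}$ can be solved deterministically in time $\tO(m^{1+o(1)})$ \cite[Theorem 1.1]{BCK}.
\item[(T2)] There is $\phi=\Omega(\log^{-3}N)$ with the following property. Given a simple graph on $V$ with $m\ge N$ edges, a randomized $\tO(m)$ algorithm finds, with high probability, a partition of $V$ that cuts at most $m/2$ edges and whose parts induce graphs of conductance at least $\phi$ \cite[Theorem 1.2]{SW}.
\item[(T3)] A matrix product whose three dimensions are $N$, $N$ and at most $N^{1/5}$, in any order, costs $O(N^{2+\epsilon})$ \cite{Cop}. A positive definite system of order $k$ can be solved in $O(k^{5/2})$ operations \cite{CW}.
\item[(T4)] Suppose that independent positive semidefinite random matrices, of order at most $N$ and spectral norm at most $R$, have expectations summing to the identity. Then the eigenvalues of their sum lie in $[1/2,2]$, except with probability at most $2Ne^{-1/(8R)}$ \cite[Theorem 1.1]{Tropp}.
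\end{enumerate}

\subsection{Contributions}

\begin{enumerate}
\item We give a Newton-type method that reaches an exact zero of $F_0$ from every starting point, for every real $\hat X$. Its expected number of iterations is $O(n^{4/5}\log^{11}n)$ (Theorem~\ref{thm:main}).
\item Its expected total cost, including all auxiliary computations, is $O(n^{14/5+\epsilon})$. Randomness affects only the running time.
\item The method begins with one step \eqref{eq:step}, and sufficiently near the solution set this step is already exact. Thus Theorem~\ref{thm:main} contains Theorem~\ref{thm:old}. This local part is easy and is in the spirit of Fischer and Kanzow \cite{FK}.
\item The main new ingredient is Lemma~\ref{lem:round}. It locates a violated tie from a model with $\tO(n^{9/5})$ terms, even when the positive entries and the degenerate entries both number $\Theta(n^2)$.
\end{enumerate}

Several ideas are borrowed. Fixing signs by a proximity bound is due to Tardos \cite{Tardos}; it is combined with approximate solvers in \cite{DNV}, and with trial linear systems for quadratic flows in \cite{Vegh}. Our Laplacian sampling is that of Spielman and Teng \cite{ST}, although we need a different guarantee from it. The count of split arcs in Lemma~\ref{lem:frame} is modelled on the sampling lemma of \cite{KKT}. Releasing ties and solving again is analogous to orthogonal matching pursuit \cite{Greed}.

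\section{A Newton-Type Method for Networks with Few Nodes}

Our algorithm passes through several equations of the same type as \eqref{eq:F0}. In this section we define this class, prove an error bound for it, and give an exact method that is fast when there are few nodes.

\subsection{Networks and an Error Bound}

A \emph{network} has at most $N$ nodes. It consists of undirected \emph{edges} with weights $\ell_{uv}>0$ and Laplacian $L$, a set $U$ of directed \emph{arcs} with offsets $c_e$ and weights $w_e$, and two vectors $b$ and $\pi$. Parallel arcs are allowed. Its map is
\[
F(y)=Ly-b+\sum_{e\in U}w_et_e(y)_+a_e,
\]
the gradient of the convex function $\Psi(y)=\frac12y^TLy-b^Ty+\frac12\sum_ew_et_e(y)_+^2$. The vector $\pi$ will select one zero of $F$.

A \emph{cut} is a nonempty proper set $S$ of nodes. It is \emph{closed} if no edge crosses it, and \emph{positive} if it is closed and $\pi(S)>0$. Every network is required to satisfy the following conditions.
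\begin{enumerate}
\item[(N1)] $b\in\range L$.
\item[(N2)] $\pi$ is integral, $\one^T\pi=0$, and $\pi(S)\ne0$ for every cut $S$. Every positive cut has a leaving arc.
\item[(N3)] All $w_e\ge1$. The total weight of the edges and arcs is at most $N^3$, and $\|\pi\|_1\le N^3$. A cut that is not closed is crossed by edges of total weight at least $1/N$.
\end{enumerate}
Note that if $S$ is closed, then either $S$ or its complement is positive.

\begin{definition}
Let $\delta(y)$ be the least $\delta\ge0$ such that every positive cut has a leaving arc with $t_e(y)\ge-\delta$. The \emph{residual} is $\rho(y)=\|F(y)\|_1+\delta(y)$. A \emph{solution} of the network is a point with $\rho(y)=0$.
\end{definition}

We repeatedly use the following identity. If $g=y-y'$ and $S=\{v:g_v>\theta\}$, then
\begin{equation}\label{eq:cut}
\big(F(y)-F(y')\big)(S)=\sum_{uv\text{ crossing }S}\ell_{uv}|g_u-g_v|+\sum_{e\text{ crossing }S}w_e\big|t_e(y)_+-t_e(y')_+\big| .
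\end{equation}
It holds because $t_e(y)>t_e(y')$ on arcs leaving $S$, and $t_e(y)<t_e(y')$ on arcs entering $S$.

\begin{lemma}\label{lem:eb}
Every network has the following properties.
\begin{enumerate}
\item The equation $F(y)=q$ is solvable for all $q\in\range L+\cone\{a_e:e\in U\}$. This cone contains $\pi$.
\item $\|y-y'\|\le N^2\big(\|F(y)-F(y')\|_1+\delta(y)+\delta(y')\big)$ for all $y,y'$.
\item There is a unique solution $y^*$, and
\begin{equation}\label{eq:eb}
\frac{\rho(y)}{3N^3}\le\|y-y^*\|\le N^2\rho(y)\qquad\text{for all }y.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write $b+q=Lz+\sum_ex_ea_e$ with $x\ge0$. Up to a constant, $\Psi(y)-q^Ty$ is the sum of $\frac12y^TLy-z^TLy$ and the functions $\frac12w_et_e(y)_+^2-x_et_e(y)$. Each is bounded below. The sum is quadratic on each of finitely many polyhedra, so it attains its minimum by the Frank--Wolfe theorem.

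By the max-flow min-cut theorem, for any $U'\subseteq U$,
\begin{equation}\label{eq:gale}
\pi\in\range L+\cone\{a_e:e\in U'\}\iff\text{every positive cut has a leaving arc in }U'.
\end{equation}
So the last assertion follows from (N2).

2. Let $\gamma$ be a gap between consecutive values of $g=y-y'$, and let $S$ be the set of nodes above the gap. If $S$ is not closed, the right side of \eqref{eq:cut} is at least $\gamma/N$. If $S$ is positive, some leaving arc has $t_e(y')\ge-\delta(y')$ and $t_e(y)\ge t_e(y')+\gamma$, so the right side is at least $\gamma-\delta(y')$. If the complement is positive, it is likewise at least $\gamma-\delta(y)$. Now sum over the fewer than $N$ gaps.

3. For $\iota>0$ choose $y_\iota$ with $F(y_\iota)=\iota\pi$. On a closed cut, $(Ly-b)(S)=0$. Hence every positive cut has a leaving arc with $t_e(y_\iota)>0$, and $\delta(y_\iota)=0$. By part 2, $y_\iota$ converges as $\iota\to0$. The map $F$ is $2N^3$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_1$, and $\delta$ is $1$-Lipschitz. So the limit is a solution, and the first inequality in \eqref{eq:eb} holds. Part 2 gives the second inequality and uniqueness.
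\end{proof}

\subsection{Refinement}

The \emph{size} $m$ of a network is the number of nodes plus the number of pairs of nodes joined by an edge or an arc. We store parallel arcs sorted by offset, with prefix sums of $w_e$, $w_ec_e$ and $w_ec_e^2$. Then $F(y)$ costs $\tO(m)$. For $\delta(y)$, only the largest offset among parallel arcs matters. So by \eqref{eq:gale}, (T1) and binary search, $\rho(y)$ costs $\tO(m^{1+o(1)})$.

The next lemma is a form of high-accuracy convex flow \cite{CKLPPS}. To cover real data, we derive it from (T1) by iterative refinement, as in \cite{AKPS}.

\begin{lemma}\label{lem:approx}
Fix a constant $\alpha>0$. Let $y$, $q$ and $R>0$ be given, and suppose that $F(z)=q$ for some $z$ with $\|z-y\|\le R$. Then a point $y'$ with $\|F(y')-q\|_1\le RN^{-\alpha}$ can be found in $\tO(m^{1+o(1)})$ operations.
\end{lemma}

\begin{proof}
After translating and scaling we have $y=0$ and $R=1$, so $\|F(0)-q\|_1\le2N^3$. Let $p$ range over the joined pairs and the pairs of a spanning star, each taken once with some orientation. Put $\mu=N^{-\alpha-3}$. Collecting terms gives
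\[
\Psi(y)-q^Ty+\frac\mu2\sum_p(a_p^Ty)^2=\text{const}+(F(0)-q)^Ty+\sum_p\psi_p(a_p^Ty),
\]
where $\psi_p$ is differentiable and piecewise quadratic, $\psi_p(0)=\psi_p'(0)=0$, and $\mu\le\psi_p''\le2N^3$. The minimizer $\bar y$ satisfies $F(\bar y)-q=-\mu\sum_pa_pa_p^T\bar y$. The inequality $(F(\bar y)-F(z))^T(\bar y-z)\ge0$ then gives $\sum_p(a_p^T\bar y)^2\le\sum_p(a_p^Tz)^2\le N^2/2$. Hence $\|F(\bar y)-q\|_1\le\mu N^2$, and it suffices to find $\bar y$ within $N^{-\alpha-4}$.

The Fenchel dual is the flow problem
\[
\min\Big\{\sum_p\psi_p^*(x_p):\sum_px_pa_p=q-F(0)\Big\}.
\]
Here $1/(2N^3)\le(\psi_p^*)''\le1/\mu$, and $\psi_p^*$ and its derivative can be evaluated by binary search. The optimum $\bar x$ satisfies $a_p^T\bar y=(\psi_p^*)'(\bar x_p)$. Reading these equations along the star, we see that a feasible $x$ with a sufficiently small inverse polynomial optimality gap is enough. Routing $q-F(0)$ on the star gives an initial gap of $N^{O(1)}$.

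Given a feasible $x$ with gap $N^{O(1)}$, put $\chi_p(s)=\psi_p^*(x_p+s)-\psi_p^*(x_p)$. Let $\omega_p$ interpolate $\chi_p$ linearly at $0,\pm\nu,\pm2\nu,\pm4\nu,\dots$, up to a polynomial bound on $\|\bar x-x\|_\infty$. On this range,
\[
\chi_p\le\omega_p,\qquad \omega_p(s/2)\le\chi_p(s)/2+\nu^2/\mu .
\]
Indeed, if $|s|\ge\nu$, there is a breakpoint $s'$ between $s/2$ and $s$, and convexity gives $\omega_p(s/2)\le\frac{s}{2s'}\chi_p(s')\le\chi_p(s)/2$. If $|s|<\nu$, use the bound on the second derivative.

Add to $x$ a circulation that minimizes $\sum_p\omega_p$. Comparing it with the circulation $(\bar x-x)/2$ shows that the gap is halved, up to an additive $N^2\nu^2/\mu$. This is a linear minimum cost flow problem with $O(m\log N)$ arcs and capacities that are multiples of $\nu$. We take $\nu$ inverse polynomial, and round the slopes by bisection to a fine inverse polynomial grid. The additive error is then as small an inverse polynomial as we wish, and (T1) applies. Repeating $O(\log N)$ times completes the proof.
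\end{proof}

\begin{corollary}\label{cor:refine}
For any $y$, a point $\Refine(y)$ within $N^{-12}\rho(y)$ of $y^*$ can be found in $\tO(m^{1+o(1)})$ operations.
\end{corollary}

\begin{proof}
Assume $\rho(y)>0$ and put $\iota=N^{-18}\rho(y)$. The point $y_\iota$ above has $\rho(y_\iota)\le\rho(y)$, so $\|y_\iota-y\|\le2N^2\rho(y)$. Lemma~\ref{lem:approx} yields $y'$ with $\|F(y')-\iota\pi\|_1<\iota$. Since $\pi$ is integral, $F(y')(S)>0$ on every positive cut, and so $\delta(y')=0$. Thus $\rho(y')\le2N^3\iota$, and \eqref{eq:eb} applies.
\end{proof}

\subsection{The Algorithm for Few Nodes}

We use two operations on networks.

To \emph{fix} an arc with $t_e(y^*)<0$ is to delete it. To fix an arc with $t_e(y^*)>0$ is to replace $t_e(y)_+$ by $t_e(y)$ in $F$; the arc becomes an edge, and $b$ becomes $b-w_ec_ea_e$. The result is a network with the same solution. Indeed, $F(y^*)$ is unchanged. Each new positive cut was positive before, so it had a leaving arc with $t_e(y^*)\ge0$. That arc was not deleted, and it was not made an edge because the cut is still closed.

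A \emph{tie} is an ordered pair $f$ of nodes with an offset; it need not be an arc. The components of a forest $T$ of ties are its \emph{pieces}. The points with $t_f(y)=0$ for all $f\in T$ have the form $y'+Cz$, where $C$ is the indicator matrix of the pieces. The map $z\mapsto C^TF(y'+Cz)$ and the vector $C^T\pi$ define the \emph{contracted network}, which inherits (N1)--(N3). If $z^*$ is its solution, we write $y_T=y'+Cz^*$.

\begin{lemma}\label{lem:ties}
$\|y_T-y^*\|\le\sum_{f\in T}|t_f(y^*)|$.
\end{lemma}

\begin{proof}
Put $g=y_T-y^*$. For a tie $f=(u,v)$, the closed interval between $g_u$ and $g_v$ has length $|t_f(y^*)|$. We show that these intervals cover $(\min g,\max g)$. If $\theta$ is not covered, then $S=\{g>\theta\}$ is a union of pieces, so $(F(y_T)-F(y^*))(S)=0$. By \eqref{eq:cut}, $S$ is closed and every crossing arc contributes zero.

If $S$ is positive, some leaving arc has $t_e(y_T)>t_e(y^*)\ge0$. Otherwise the complement is positive, also in the contracted network, and some arc entering $S$ has $t_e(y^*)>t_e(y_T)\ge0$. In both cases this arc has a positive contribution, a contradiction.
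\end{proof}

If every arc lies within a piece, the contracted network has no arcs. By (N2) it then has no closed cut, so its edges form a connected graph. In this case its map is affine and nonsingular modulo constants, and one Newton step computes $y_T$.

\begin{theorem}\label{thm:small}
A network with $k$ nodes and arc set $U$ can be solved exactly in $\tO(|U|+k^{9/2})$ operations.
\end{theorem}

\begin{proof}
Sort each of the at most $k^2$ classes of parallel arcs, and repeat the following. Take the median arc of each nonempty class, let $T$ be a spanning forest of these medians, and compute $y_T$ by one Newton step. Stop if $\rho(y_T)=0$. Otherwise, by Lemma~\ref{lem:ties} and \eqref{eq:eb}, some $f\in T$ has
\[
|t_f(y^*)|\ge\rho(y_T)/(3N^4)>2N^{-12}\rho(y_T).
\]
Hence some median has $|t_f(\Refine(y_T))|>N^{-12}\rho(y_T)$, and this reveals its sign at $y^*$. We fix this median and the corresponding half of its class. There are $O(k^2\log N)$ repetitions. Each costs $\tO(k^{5/2})$, by (T3) and Corollary~\ref{cor:refine}.
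\end{proof}

\section{A Subcubic Newton-Type Method}

We now consider \emph{bipartite networks}. These have node set $V$, an edge set $P\subseteq E$, an arc set $U\subseteq E\setminus P$, and unit weights. Fixing arcs preserves this form. Throughout the section,
\[
d=\lceil N^{4/5}\rceil,\qquad K=\lfloor N^{1/5}/\log^{10}N\rfloor .
\]

\subsection{Random Frames}

A frame is a forest of ties in which the dense parts of $U$ are covered by stars.

\begin{definition}
A \emph{frame} consists of a forest $T$ of ties whose pieces are the components of $(V,U)$, and a set $I\subseteq U$ with $|U\setminus I|\le20Nd$. Writing $W$ for the set of ends of arcs in $I$, we also require the following.
\begin{enumerate}
\item Each $v\in W$ has a \emph{hub} $\kappa(v)\notin W$, and $T$ contains a tie $f_v$. This tie is $(v,\kappa(v))$ if $v$ is a row, and $(\kappa(v),v)$ if $v$ is a column.
\item Each $v\in W$ meets at least $d$ arcs of $I$, and the two ends of an arc of $I$ have the same hub.
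\end{enumerate}
For $e=(i,j)\in I$ we have $a_e=a_{f_i}+a_{f_j}$. The constant $t_e-t_{f_i}-t_{f_j}$ is the \emph{defect} of $e$.
\end{definition}

By the second condition, a frame has at most $N/d$ hubs.

\begin{lemma}\label{lem:frame}
There is a monotone function $\Phi$ on subsets of $E$, with $0\le\Phi\le2N(1+\ln N)$, such that every bipartite network has a threshold $\tau\ge0$ with the following properties.
\begin{enumerate}
\item If $\tau>0$, removing all arcs with $|t_e(y^*)|\ge\tau$ lowers $\Phi(U)$ by at least $K/4$.
\item A randomized procedure, which knows neither $y^*$ nor $\tau$, returns a frame or reports failure in $\tO(N^2)$ expected operations. With probability at least $1/2$, it returns a frame in which all but at most $K$ ties have $|t_f(y^*)|\le N\tau$, and all defects have absolute value at most $3N\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{core} of a graph is what remains after repeatedly deleting nodes of degree less than $d$. This deletes fewer than $Nd$ arcs. Let $U'$ be the core of $U$, with degrees $\deg'$. Let $T_0$ be the spanning forest of $U$ chosen greedily in a uniformly random order. For $e=(i,j)\in U$ put
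\[
p_e=\Pr[e\in T_0]+\begin{cases}1/\deg'(i)+1/\deg'(j)&\text{if }e\in U',\\0&\text{otherwise.}\end{cases}
\]
The first arc at each node belongs to $T_0$, so $p_e\ge1/N$.

\emph{The potential.} Let $U(s)$ keep each arc of $U$ independently with probability $s$, and let $\rank$ denote the number of arcs in a spanning forest. Define
\[
\Phi(U)=\int_0^1\mathbb E[\rank U(s)]\,\frac{ds}{s}+\sum_{v}\sum_{k=1}^{\deg'(v)}\frac1k .
\]
Since $\mathbb E[\rank U(s)]\le\min(N,sN^2)$, each of the two terms is at most $N(1+\ln N)$. Removing one arc $e$ lowers the first term by
\[
\int_0^1\Pr[\text{the ends of $e$ are not connected in }(U-e)(s)]\,ds=\Pr[e\in T_0],
\]
and this integral can only grow when $U$ shrinks. Removing $k$ core arcs at $v$ lowers the inner sum for $v$ by at least $k/\deg'(v)$. Thus removing any $D\subseteq U$ lowers $\Phi$ by at least $p(D)$.

Let $\tau\ge0$ be least such that $U_\tau=\{e\in U:|t_e(y^*)|>\tau\}$ has $p(U_\tau)\le K/4$. Minimality gives part 1. We also have $|U_\tau|\le KN/4$.

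\emph{The procedure.} Let $r_0=\lceil(N/d)^2\rceil$, and draw $r$ uniformly from $\{r_0,\dots,2r_0-1\}$. Let $v_1,v_2,\dots$ be independent uniform nodes, and let $R_s$ be the set of core nodes among the first $s$. The \emph{parent} of a core node is its first $U'$-neighbour in this sequence. Report failure unless all parents occur among the first $r$ nodes.

Choose one hub in each component of the induced graph $U'[R_r]$, and give each core node the hub of its parent's component. Join each core node $v$ that is not a hub to its hub by a walk: first the arc to its parent, then a path in $U'[R_r]$. Choose the offset of $f_v$ so that $t_{f_v}$ is the signed sum of the $t_e$ along this walk. These ties form disjoint stars. Complete them with arcs of $T_0$ to a forest $T$ that spans the components of $(V,U)$.

Finally, take the arcs of $U'$ whose ends have the same hub and are not hubs themselves. Discard the $KN$ of them with the largest absolute defects, or all of them if there are fewer. Let $I$ be the core of the rest. Report failure if $|U\setminus I|>20Nd$.

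\emph{The probability.} We exclude four events.

(a) Some parent is not among the first $r$ nodes. This has probability at most $N(1-d/N)^{r_0}=o(1)$.

(b) Some arc of $U_\tau$ has both ends in $R_r$. This has probability at most $|U_\tau|(2r_0/N)^2=O(KN^{-1/5})=o(1)$.

(c) The number of nodes whose parent arc is in $U_\tau$, plus $|T_0\cap U_\tau|$, exceeds $K$. A parent is a uniform $U'$-neighbour, so this number has mean $p(U_\tau)\le K/4$. The event has probability at most $1/4$.

(d) More than $16Nd$ arcs are split at time $r$. Here an arc of $U'$ is \emph{split at time $s$} if the parents of its ends lie in two different components of $U'[R_s]$. If $(i,j)$ is split at time $s$ and $(v_{s+1},v_{s+2})=(i,j)$, then components merge at step $s+1$ or $s+2$. The number of merging steps is at most the number of steps that create a component, whose mean is at most $\sum_{s\ge0}(1-d/N)^s=N/d$. Therefore
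\[
\sum_s N^{-2}\,\mathbb E[\text{number of arcs split at time }s]\le2N/d .
\]
At the random time $r$ the mean is thus at most $2N^3/(dr_0)\le2Nd$. The event has probability at most $1/8$.

With probability at least $1/2$ none of these events occurs. Then
\[
|U\setminus I|\le Nd+16Nd+2r_0N+KN+Nd\le20Nd,
\]
so a frame is returned. Each walk has at most $N$ arcs. By (b) and (c), all but at most $K$ ties satisfy $|t_f(y^*)|\le N\tau$. An arc whose absolute defect exceeds $3N\tau$ must lie in $U_\tau$, or have an end $v$ for which $f_v$ is one of these exceptions. There are at most $KN/4+Kn<KN$ such arcs, so all of them were discarded.
\end{proof}

\subsection{A Sparse Model}

\subsubsection{Sampling the Edges}

We replace $L$ by a sparse Laplacian $\tilde L$. The next lemma says that the sampling error can spoil the positivity in \eqref{eq:cut} only for a small set of levels $\theta$.

\begin{lemma}\label{lem:sample}
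After preprocessing $P$ in $\tO(N^2)$ expected operations, we can draw Laplacians $\tilde L$ at an expected cost of $\tO(Nd)$ each. Each $\tilde L$ is supported on $P$, has weights in $[1,N]$, and has the same components as $L$.

The preprocessing succeeds with probability $1-o(1)$. If it does, then for each fixed $h$, a sample has the following property with probability at least $1-1/N$.
\begin{quote}
$(\ast)$ For every $g$ there is a finite union $\Theta$ of closed intervals, of total length at most $\|h\|/(100K)$, such that for all $\theta\notin\Theta$ the set $S=\{g>\theta\}$ satisfies
\[
\big(\tilde L(h+g)-Lh\big)(S)\ge0,
\]
with strict inequality if an edge of $P$ crosses $S$.
\end{quote}
\end{lemma}

\begin{proof}
Set aside a spanning forest of $P$. Apply (T2) to the other edges, then to the edges that it cuts, and so on, until at most $Nd$ edges remain. A call that cuts more than half of its edges is repeated. This gives $O(\log N)$ layers. The preprocessing succeeds if all parts have conductance at least $\phi$. A part with at least $d$ nodes, together with its edges in that layer, is called a \emph{block}. There are $O((N/d)\log N)$ blocks. The $O(Nd\log N)$ edges outside the blocks are kept with weight one.

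Degrees and volumes now refer to a single block $B$. Keep its edge $uv$ independently with probability
\[
p_{uv}=\min\{1,\ d/\min(\deg u,\deg v)\},
\]
and give it weight $1/p_{uv}$. The expected number of edges kept is at most $d|B|$. To sample at the stated cost, group the edges by their end of smaller degree and skip through each group in geometrically distributed steps.

By Cheeger's inequality, the effective resistance of $uv$ in $B$ is at most $2\phi^{-2}(1/\deg u+1/\deg v)$. So (T4) applies on $\range L_B$ with $R=4/(\phi^2d)$, after the deterministic terms are split into small summands. It gives
\begin{equation}\label{eq:spectral}
\tfrac12L_B\preceq\tilde L_B\preceq2L_B .
\end{equation}
Next, put $q=(\tilde L_B-L_B)h$. The entry $q_v$ is a sum of independent centred terms, each bounded by $\|h\|\deg v/d$, with total variance at most $(\|h\|\deg v)^2/d$. Bernstein's inequality gives
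\begin{equation}\label{eq:noise}
|q_v|\le\eta\deg v,\qquad\eta=\|h\|\log N/\sqrt d .
\end{equation}
Both \eqref{eq:spectral} and \eqref{eq:noise} hold for all blocks and nodes, except with probability $e^{-\Omega(\log^2N)}$.

Assume that they hold and that $\|h\|>0$, the case $\|h\|=0$ being trivial. Fix $g$. Call $\theta$ \emph{bad for $B$} if $S=\{g>\theta\}$ splits $B$ and $(\tilde L_Bg+q)(S)\le0$. Edges outside the blocks contribute positively whenever they cross $S$. It therefore suffices to cover the bad levels.

Let $\theta$ be bad, and suppose that $S\cap B$ is the side of smaller volume, say $\sigma$. By \eqref{eq:spectral}, the sampled edges crossing $S$ have weight at least $\phi\sigma/2$. By \eqref{eq:noise}, the weighted sum of their lengths $|g_u-g_v|$ is at most $\eta\sigma$. Put $\lambda=4\eta/\phi$. The crossing edges of length less than $\lambda$ then have weight at least $\phi\sigma/4$. Their lower ends have values in $(\theta-\lambda,\theta]$, and sampled degrees are at most twice the original ones. Hence
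\[
\vol\{v\in B:g_v>\theta-\lambda\}\ge(1+\phi/8)\vol\{v\in B:g_v>\theta\}.
\]
Volumes lie between $1$ and $N^2$, so any $\lambda$-separated set of such levels has $O(\phi^{-1}\log N)$ elements. The case where the other side is smaller is symmetric, because $q(B)=0$. Thus $O(\phi^{-1}\log N)$ intervals of length $2\lambda$ cover the levels that are bad for $B$. Over all blocks, the total length is
\[
O\big(Nd^{-3/2}\phi^{-2}\log^3N\big)\|h\|=O\big(N^{-1/5}\log^9N\big)\|h\|\le\|h\|/(100K).\qedhere
\]
\end{proof}

\subsubsection{Releasing Ties}

Fix a frame $(T,I)$. Let $\cN^\circ$ be the network obtained by changing the offsets on $I$ so that all defects vanish. Denote its map by $F^\circ$ and its solution by $y^\circ$. In this subsection the functions $t_e$ and the points $y_{T'}$ refer to $\cN^\circ$.

Starting from $T'=T$, we perform $K$ \emph{rounds}. In a round, let $W'=\{v\in W:f_v\in T'\}$, let $I'$ be the set of arcs of $I$ with both ends in $W'$, and let $d_v$ be the degree of $v$ in $I'$. The round has three steps.
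\begin{enumerate}
\item Compute $y=y_{T'}$ and $Ly$, and draw a fresh sample $\tilde L$.
\item Compute $\hat h=\Refine(0)$ in the \emph{model network}, which has the same vector $\pi$ and the map
\[
\tilde F(s)=\tilde Ls+Ly-b+\sum_{e\in U\setminus I'}t_e(y+s)_+a_e+\sum_{v\in W'}d_v\,t_{f_v}(y+s)_+a_{f_v}.
\]
\item \emph{Release} from $T'$ a tie that maximizes $|t_f(y+\hat h)|$. For each hub, also release a tie that maximizes $t_{f_v}(y+\hat h)$ among the $v\in W'$ with that hub. Empty choices are skipped.
\end{enumerate}

At most $K(1+N/d)\le N^{2/5}$ ties are released in all. Hence $d_v\ge d/2$ on $W'$, and $|U\setminus I'|=O(Nd)$. The model satisfies (N1) because $\range\tilde L=\range L$. It satisfies (N2) because, whenever $(i,j)\in I'$ leaves a cut, so does $f_i$ or $f_j$. Condition (N3) follows from the bounds on the weights. So the model is a network of expected size $\tO(Nd)$.

The model need not be close to $\cN^\circ$. The next proof shows that it is close unless one of the ties released at the hubs is itself violated.

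\begin{lemma}\label{lem:round}
Let $\zeta\ge0$, and call a tie \emph{wrong} if $|t_f(y^\circ)|>\zeta$. Suppose that $T'$ has at most $K$ wrong ties, that
\[
\Delta:=\sum_{f\in T'}|t_f(y^\circ)|>N^2\zeta,
\]
and that $\tilde L$ satisfies $(\ast)$ for $h=y^\circ-y_{T'}$. Then the round releases a wrong tie.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ties}, $\|h\|\le\Delta$. Let $\tilde h$ be the solution of the model, and put $g=\tilde h-h$. At $y$, all arcs of $I'$ and all ties of $T'$ have $t=0$. So the residual of the model at $0$ is at most that of $\cN^\circ$ at $y$, which is at most $3N^3\Delta$. Therefore
\begin{equation}\label{eq:hhat}
\|\hat h-\tilde h\|\le\Delta/N .
\end{equation}

For $v\in W'$ define
\[
\xi_v=t_{f_v}(y^\circ),\qquad\tilde\xi_v=t_{f_v}(y+\tilde h),\qquad x_v=\sum_{u:\,uv\in I'}(\xi_v+\xi_u)_+ .
\]
Because the defects vanish, the arcs of $I'$ contribute exactly $\sum_{v\in W'}x_va_{f_v}$ to $F^\circ(y^\circ)$. Moreover,
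\begin{equation}\label{eq:xv}
|x_v-d_v(\xi_v)_+|\le\sum_{u\in W'}|\xi_u|\le\Delta .
\end{equation}
Summing the equation $\tilde F(\tilde h)-F^\circ(y^\circ)=0$ over $S=\{g>\theta\}$ gives
\begin{equation}\label{eq:master}
0=\big(\tilde L(h+g)-Lh\big)(S)+\sum_{\substack{e\in U\setminus I'\\e\text{ crossing }S}}\big|t_e(y+\tilde h)_+-t_e(y^\circ)_+\big|+\sum_{\substack{v\in W'\\f_v\text{ crossing }S}}A_v .
\end{equation}
Here, with the upper sign if $f_v$ leaves $S$ and the lower sign if it enters,
\[
A_v=\pm\big(d_v(\tilde\xi_v)_+-x_v\big),\qquad\tilde\xi_v=\xi_v\pm|g_v-g_{\kappa(v)}| .
\]
Note that $|g_v-g_{\kappa(v)}|\ge|\theta-g_{\kappa(v)}|$ whenever $f_v$ crosses $S$.

Put $\beta=4K\Delta/d$, so that $\beta\ge4\zeta$. Take $\Theta$ from $(\ast)$, and let $\Theta'$ be its union with the intervals $[g_\kappa-\beta,g_\kappa+\beta]$ over all hubs $\kappa$. Let $\lambda_\kappa\ge2\beta$ be the length of the component of $\Theta'$ that contains $g_\kappa$.

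\emph{Step 1: the positive parts are estimated well.} We claim that
\begin{equation}\label{eq:pos}
|(\tilde\xi_v)_+-(\xi_v)_+|\le\lambda_{\kappa(v)}\qquad(v\in W').
\end{equation}
This is clear if $g_v$ and $g_{\kappa(v)}$ lie in the same component of $\Theta'$. Otherwise $f_v$ crosses $S$ for some $\theta\notin\Theta'$. For this $\theta$, consider any crossing $f_u$. By \eqref{eq:xv},
\[
A_u\ge d_u|(\tilde\xi_u)_+-(\xi_u)_+|-\Delta\ge-\Delta .
\]
If $f_u$ is not wrong, then $A_u\ge0$. Indeed, if it enters $S$, then $\tilde\xi_u<\zeta-\beta<0$ and $A_u=x_u$. If it leaves $S$, then $A_u\ge d_u(\beta-2\zeta)-\Delta\ge0$. So at most $K$ terms of \eqref{eq:master} are negative, and each is at least $-\Delta$. It follows that $A_v\le K\Delta$, and hence
\[
|(\tilde\xi_v)_+-(\xi_v)_+|\le(K+1)\Delta/d_v\le\beta .
\]
This proves \eqref{eq:pos}.

\emph{Step 2: the ties released at the hubs.} If one of them is wrong, we are done, so assume that none is. Let $f_v$ be the tie released at $\kappa$. By \eqref{eq:pos}, $\tilde\xi_v\le\zeta+\lambda_\kappa$. By \eqref{eq:hhat} and the choice of $v$, every $u\in W'$ with hub $\kappa$ has $\tilde\xi_u\le\zeta+\lambda_\kappa+2\Delta/N\le2\lambda_\kappa$. Applying \eqref{eq:pos} again, we obtain
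\begin{equation}\label{eq:upper}
\xi_u\le3\lambda_{\kappa(u)},\qquad\text{and hence}\qquad x_u\le d_u(\xi_u+3\lambda_{\kappa(u)})_+\qquad(u\in W').
\end{equation}

\emph{Step 3: the model is accurate.} Form $\Theta''$ by replacing each component of $\Theta'$ with the concentric closed interval that is seven times as long. We claim that $\Theta''$ covers $(\min g,\max g)$.

Suppose that $\theta$ is not covered. Then $|\theta-g_\kappa|>3\lambda_\kappa$ for every hub. If $f_v$ leaves $S$, then $\tilde\xi_v>\xi_v+3\lambda_{\kappa(v)}$. If it enters $S$, then $\tilde\xi_v<\xi_v-3\lambda_{\kappa(v)}\le0$. In both cases \eqref{eq:upper} gives $A_v\ge0$. So every term of \eqref{eq:master} vanishes, and $S$ is closed by $(\ast)$. There are two cases.
\begin{enumerate}
\item[(a)] $S$ is positive. Then some $e\in U$ leaves $S$ with $t_e(y^\circ)\ge0$. If $e\notin I'$, its term in \eqref{eq:master} is positive. If $e=(i,j)\in I'$, with hub $\kappa$, then $\xi_i+\xi_j\ge0$, so $\xi_i,\xi_j\ge-3\lambda_\kappa$ by \eqref{eq:upper}. One of $f_i,f_j$ leaves $S$; call it $f_v$. Then $\tilde\xi_v>\xi_v+3\lambda_\kappa\ge0$, and $A_v>0$.
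\item[(b)] The complement of $S$ is positive. Then some arc $e$ of the model enters $S$ with $t_e(y+\tilde h)\ge0$. It is not one of the $f_v$, since those that enter have $\tilde\xi_v<0$. So $e\in U\setminus I'$ and $t_e(y^\circ)>t_e(y+\tilde h)\ge0$, and its term is positive.
\end{enumerate}
Both cases are contradictory, which proves the claim. Since $\beta N/d=O(K\Delta N^{-3/5})=o(\Delta/K)$, we conclude that
\[
\|\hat h-h\|\le\frac\Delta N+7\Big(\frac{\Delta}{100K}+\frac{2\beta N}{d}\Big)\le\frac{\Delta}{8K}.
\]

\emph{Step 4: the largest estimate.} The ties that are not wrong contribute at most $N\zeta\le\Delta/2$ to $\Delta$. So some tie in $T'$ has $|t_f(y^\circ)|\ge\Delta/(2K)$. By Step 3, the released tie that maximizes $|t_f(y+\hat h)|$ has $|t_f(y^\circ)|\ge\Delta/(4K)>\zeta$. It is wrong.
\end{proof}

\subsection{The Newton Step}

A round must compute $y_{T'}$ and $Ly_{T'}$ in less time than it takes to read $L$. We achieve this by maintaining an inverse Jacobian.

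Let $C$ be the indicator matrix of the components of $(V,U)$. Every generalized Jacobian $J$ of $F$ satisfies $JC=LC$, because $a_e^TC=0$ for $e\in U$. Fix a node $o$, and put
\[
\hat L=L+\one_o\one_o^T,\qquad G=C(C^T\hat LC)^{-1}C^T .
\]
The inverse exists by the observation preceding Theorem~\ref{thm:small}. If $y$ satisfies all the ties of a frame, then
\begin{equation}\label{eq:newton}
y_T=y-GF^\circ(y).
\end{equation}
Indeed, $z=GF^\circ(y)$ satisfies $C^T\hat Lz=C^TF^\circ(y)$. Summing these equations gives $z_o=0$, and so $C^TF^\circ(y-z)=C^T(F^\circ(y)-Lz)=0$.

\begin{lemma}\label{lem:linalg}
\begin{enumerate}
\item Suppose that $G$, $G\hat L$ and $\hat LG\hat L$ are known. After $O(N^2)$ preprocessing of a frame, $y_{T'}$ and $Ly_{T'}$ can be computed in $\tO(N^{9/5})$ operations for any $T'\subseteq T$ with $|T\setminus T'|\le N^{2/5}$.
\item If arcs are fixed in $s$ successive groups, these three matrices can be initialized and maintained in $O((s+N^{4/5})N^{2+\epsilon})$ operations.
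\end{enumerate}
\end{lemma}

\begin{proof}
1. In the preprocessing, compute $y_T$ and $Ly_T$ by \eqref{eq:newton}. Root each tree of $T$. By summing columns upwards, compute the products of $G$, $G\hat L$, $\hat LG$, $\hat LG\hat L$ and $\hat L$ with the indicator vectors of all rooted subtrees.

Call a piece of $T'$ a \emph{terminal} if its component in $(V,U)$ contains $o$ or a released tie. There are $k\le2N^{2/5}+1$ terminals. Every other piece is a whole component, so no arc crosses it. By (N2), in the contracted network every such piece is joined to a terminal by a path of edges.

Let $\mathcal H$ be the space of vectors $g\in\R^V$ that are constant on the pieces and satisfy $(Lg)(Q)=0$ for every nonterminal piece $Q$. By the connectivity just noted, each assignment of values to the terminals extends uniquely to an element of $\mathcal H$. Let $H$ be the $N\times k$ matrix of this extension. We claim that $\mathcal H$ is spanned by the vectors
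\begin{equation}\label{eq:span}
\one_Q-G\hat L\one_Q\quad\text{and}\quad G\one_Q,\qquad Q\text{ a terminal}.
\end{equation}
They lie in $\mathcal H$ because $C^T\hat LG=C^T$. Conversely, write $g\in\mathcal H$ as $(g-G\hat Lg)+G\hat Lg$. The first summand is a combination of vectors of the first kind, since $G\hat LC=C$. The second is a combination of vectors of the second kind, since $C^T\hat Lg$ vanishes on the nonterminal pieces.

Each terminal is a rooted subtree minus some subtrees that hang from released ties. So the vectors \eqref{eq:span} and their images under $L$ are obtained from the stored products in $O(Nk)$ operations. Gaussian elimination then gives $H$ and $LH$ in $O(Nk^2)=O(N^{9/5})$ operations.

The points $y_T+Hz$ are exactly those that satisfy the ties of $T'$ and the contracted equations at all nonterminal pieces. The remaining equations, as functions of $z$, define a network on the terminals, as follows. Its Laplacian is $H^TLH$, the Schur complement of the contracted Laplacian. Its arcs are the arcs between different pieces; they lie in $U\setminus I'$, so there are $O(Nd)$ of them. Its vector $\pi$ is obtained by adding the value of each nonterminal piece to a terminal joined to it by a path of edges.

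The closed cuts of this network correspond to those of the contracted network, with the same values of $b$ and $\pi$ and the same crossing arcs. This gives (N1) and (N2), and shows that its solution yields $y_{T'}$. For (N3), a Schur complement does not increase the trace. The weight of a cut $S$ is $(H\one_S)^TL(H\one_S)$. If $S$ is not closed, then $H\one_S$ changes by one along a path of fewer than $N$ contracted edges, so this weight is at least $1/N$.

Theorem~\ref{thm:small} solves this network in $\tO(Nd+k^{9/2})=\tO(N^{9/5})$ operations. We recover $y_{T'}$ and $Ly_{T'}$ from $H$ and $LH$.

2. An arc that becomes an edge has both ends in one old component. Hence $\hat LC$ does not change, and neither do the three matrices formed with the old $C$. It remains to enlarge $\range C$ when components split. If $D$ consists of new indicator vectors, independent modulo $\range C$, then block Gram--Schmidt gives
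\[
G_{\rm new}=G+Z(Z^T\hat LZ)^{-1}Z^T,\qquad Z=D-G\hat LD .
\]
If $D$ has at most $N^{1/5}$ columns, (T3) updates all three matrices in $O(N^{2+\epsilon})$ operations. We initialize in the same way from $G=0$. At most $N$ columns are ever added, so $O(s+N^{4/5})$ updates suffice.
\end{proof}

\subsection{The Algorithm and its Global Convergence}

We first solve an arbitrary bipartite network. In Algorithm~\ref{alg:solve}, $\rho$ and $\Refine$ refer to the current network $\cN$, and an \emph{iteration} is one pass through the loop.

\begin{algorithm}[H]
\caption{$\Solve(\cN,y)$}\label{alg:solve}
\begin{algorithmic}[1]
\WHILE{$\rho(y)>0$}
\STATE Set $z=y$. Preprocess $P$ by Lemma~\ref{lem:sample}, and run the procedure of Lemma~\ref{lem:frame}.
\IF{a frame is returned}
\STATE Form $\cN^\circ$, take the Newton step \eqref{eq:newton}, and perform $K$ rounds.
\STATE Compute $y_{T'}$ in $\cN^\circ$ for the final $T'$. If $\rho(y_{T'})<\rho(y)$, set $z=y_{T'}$.
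\ENDIF
\STATE Set $y=\Refine(z)$, and fix all arcs with $|t_e(y)|>N^{-12}\rho(z)$ according to the sign of $t_e(y)$.
\ENDWHILE
\RETURN $y$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:solve}
For every bipartite network and every starting point, Algorithm~\ref{alg:solve} returns the solution $y^*$ after $O(N^{4/5}\log^{11}N)$ iterations and $O(N^{14/5+\epsilon})$ operations in expectation. Each iteration multiplies $\|y-y^*\|$ by at most $3N^{-9}$.
\end{prop}

\begin{proof}
By Corollary~\ref{cor:refine}, every arc is fixed with its correct sign, whatever the random choices. So $y^*$ never changes, and the output is correct. The contraction factor follows from $\rho(z)\le\rho(y)$ and \eqref{eq:eb}.

Condition on the past at the start of an iteration, and let $\tau$ be the threshold in Lemma~\ref{lem:frame}. Call the iteration \emph{successful} if it obtains a frame with the bounds in part 2 of that lemma, and if $(\ast)$ holds for $h=y^\circ-y_{T'}$ in each round. Each sample is drawn after the corresponding $h$ is determined. So the probability of success is at least $1/2-o(1)-K/N\ge1/3$.

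Consider a successful iteration. At most $N^2/4$ offsets are changed in $\cN^\circ$, each by at most $3N\tau$. So the residual of $y^*$ in $\cN^\circ$ is at most $3N^3\tau$, and $\|y^\circ-y^*\|\le3N^5\tau$. With $\zeta=4N^5\tau$, at most $K$ ties are wrong.

The sum $\Delta$ in Lemma~\ref{lem:round} never increases. While it exceeds $N^2\zeta$, every round releases a wrong tie. Once no wrong tie remains, $\Delta\le N\zeta$. Thus $\Delta\le N^2\zeta$ after $K$ rounds, and Lemma~\ref{lem:ties} and \eqref{eq:eb} give
\[
\|y_{T'}-y^*\|\le5N^7\tau,\qquad\rho(z)\le15N^{10}\tau .
\]
If $\tau=0$, then $z=y^*$ and the algorithm stops. Otherwise $N^{-12}\rho(z)<\tau/2$. Then every arc with $|t_e(y^*)|\ge\tau$ is fixed, and $\Phi(U)$ falls by at least $K/4$.

Since $\Phi(U)$ never increases, there are $O(N\log N/K)$ successful iterations. The expected number of all iterations is at most three times this bound.

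A round has expected cost $N^{9/5+o(1)}$, by Lemma~\ref{lem:sample}, Lemma~\ref{lem:linalg} and Corollary~\ref{cor:refine}. Apart from the matrix updates, an iteration therefore has conditional expected cost $N^{2+o(1)}$. Part 2 of Lemma~\ref{lem:linalg}, applied with $\epsilon/2$, accounts for the updates.
\end{proof}

We now return to $F_0$. It does not satisfy (N1), so we proceed in two stages. The first solves a perturbed assignment problem, which supplies enough positive entries of $X^*$ for the second. Both use
\[
\pi=Nb_0+\one-N\one_o,
\]
the classical perturbation of the marginals that removes degeneracy from a transportation problem. Let $\cN_1$ have no edges, $b=0$ and $U=E$, so that its map is $F_1=F_0+b_0$. Given $P\subseteq E$, let $\cN_2$ have edges $P$, arcs $E\setminus P$, and map
\[
F_2(y)=\sum_{e\in P}t_e(y)a_e+\sum_{e\in E\setminus P}t_e(y)_+a_e-b_0 .
\]

\begin{algorithm}[H]
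\caption{An Exact Newton-Type Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE From the starting point $y^0$, take one step \eqref{eq:step} to $y^1$. If $F_0(y^1)=0$, return $y^1$.
\STATE Set $\bar y=\Solve(\cN_1,y^1)$.
\STATE Apply Lemma~\ref{lem:approx} to $\cN_1$ at $\bar y$, with $q=b_0$ and $R=N^3$, to find $y'$ with $\|F_0(y')\|_1\le N^{-3}$.
\STATE Set $P=\{e\in E:t_e(y')>N^{-3}\}$, and return $\Solve(\cN_2,y')$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\hat X\in\R^{n\times n}$ and every starting point $y^0$, Algorithm~\ref{alg:main} stops with probability one. Its output $y$ satisfies $F_0(y)=0$, and hence $X(y)=X^*$ exactly. Moreover:
\begin{enumerate}
\item The expected number of iterations is $O(n^{4/5}\log^{11}n)$.
\item The expected number of operations is $O(n^{14/5+\epsilon})$, for every fixed $\epsilon>0$.
\item If $y^0$ is sufficiently close to the zero set of $F_0$, the algorithm stops after the single step \eqref{eq:step}, for every choice of $\tilde y$.
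\end{enumerate}
The constants in parts 1 and 2 depend on neither $\hat X$ nor $y^0$.
\end{theorem}

\begin{proof}
\emph{The first stage.} We check (N2) for $\cN_1$; the other conditions are immediate. Since $\pi(S)\equiv|S|\pmod N$, we have $\pi(S)\ne0$ for every cut. If $b_0(S)\le-1$, then $\pi(S)\le|S|-N<0$. So positive cuts have $b_0(S)\ge0$. A cut with no leaving arc contains no row or contains all columns, and then $b_0(S)\le-1$. Thus every positive cut has a leaving arc.

The vector $b_0=\frac1n\sum_{e\in E}a_e$ lies in the cone of Lemma~\ref{lem:eb}. So for each $\iota>0$ there is $z_\iota$ with $F_1(z_\iota)=b_0+\iota\pi$. This vector has positive sum on every positive cut, so $\delta(z_\iota)=0$. Part 2 of Lemma~\ref{lem:eb} gives $\|z_\iota-\bar y\|\le N^2\|b_0+\iota\pi\|_1$. A limit point $z$ as $\iota\to0$ satisfies $F_0(z)=0$ and $\|z-\bar y\|\le N^3$. This justifies line 3.

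\emph{The second stage.} Apply \eqref{eq:cut} to $F_1$ and $g=y'-z$. Every arc with $t_e(y')\ne t_e(z)$ crosses some level set of $g$. Therefore $|X(y')_e-X^*_e|\le N^{-3}$ for all $e$. It follows that $X^*>0$ on $P$, and that $X^*\le2N^{-3}$ off $P$.

Let $S$ be a cut that no edge of $P$ crosses. The integer $b_0(S)$ is a signed sum of entries of $X^*$ off $P$. Its absolute value is at most $2n^2N^{-3}<1$, so it is zero. Hence $b_0\in\range L$, and $\cN_2$ satisfies (N1). It inherits (N2) from $\cN_1$, and (N3) is clear.

Let $y$ be the solution of $\cN_2$. Since $X^*>0$ on $P$, we have $F_2(z)=0=F_2(y)$. By \eqref{eq:cut}, no edge of $P$ crosses a level set of $y-z$. So $t_e(y)=t_e(z)>0$ on $P$, and $F_0(y)=F_2(y)=0$.

\emph{The cost.} In line 1, a point $\tilde y$ can be found as in Prim's algorithm. Start with a component $S$ of the graph $\{t_e>0\}$. Shift $y$ on $S$ until some crossing arc reaches zero, add to $S$ the component of its other end, and repeat. With running maxima at the nodes outside $S$, this costs $O(n^2)$. The linear system costs $O(n^{5/2})$, and line 3 costs $n^{2+o(1)}$. Parts 1 and 2 now follow from Proposition~\ref{prop:solve}.

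\emph{The local statement.} For a connected graph $M\subseteq E$ on $V$, let
\[
\Pi_M=\{y:t_e(y)\ge0\text{ on }M,\ t_e(y)\le0\text{ off }M\}.
\]
On this closed polyhedron, $F_0(y)=J_M(y-y^M)$ for a point $y^M$ that depends only on $M$. The step \eqref{eq:step} returns $y^M$, which is a zero of $F_0$ if $y^M\in\Pi_M$. If $y^M\notin\Pi_M$, then $\|F_0\|_1$ is bounded away from zero on $\Pi_M$, because $J_M$ is nonsingular modulo constants. There are finitely many $M$, and we have $\tilde y\in\Pi_M$ and $F_0(\tilde y)=F_0(y^0)$. So the second case cannot occur when $\|F_0(y^0)\|_1$ is small enough. As $F_0$ is Lipschitz, part 3 follows.
\end{proof}

\section{Conclusion}

The local Q-quadratic convergence theorem of \cite{HILW} can be strengthened to exact termination from every starting point. The expected iteration count is sublinear, the expected total cost is $O(n^{2.8+\epsilon})$, and both bounds hold for all real data, however degenerate.

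The global bounds concern Algorithm~\ref{alg:main}; we make no claim about the global behaviour of the unmodified iteration \eqref{eq:step}. The result is theoretical. It relies on almost-linear-time flow algorithms and fast matrix multiplication, its constants are large, and we report no numerical experiments. We do not know whether the method can be made deterministic at the same cost, or how far the exponent $14/5$ can be lowered.

\end{document}
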